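\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Vm}{V_{\mathrm{max}}}

\title{A Halving Proof of Sample Efficiency for Optimal Stopping Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an optimal stopping problem, one trajectory observed up to the horizon $H$ reveals what every policy would have earned on it. The main theorem of Goel, Dann and Brunskill states that $\mathrm{O}((\Vm/\epsilon)^2(d\log H+\log\frac1\delta))$ such trajectories suffice to evaluate a whole policy class of VC-dimension $d$ to accuracy $\epsilon$ with confidence $1-\delta$. We give a short proof of this bound, with no additional logarithmic factor. The proof repeatedly discards a random half of the trajectories, and controls each step by an inequality for the hyperbolic cosine. It uses no real-valued dimension, packing bound or chain of nets, and the only results it quotes are Sauer's lemma and McDiarmid's inequality.
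\end{abstract}

\section{Introduction}
Many sequential decisions are only about timing: when to buy a ticket, replace a machine, or end a student's practice. An agent that does not know the dynamics of such a process has to learn from episodes, each of which has a cost. It therefore matters how many episodes are needed to compare the candidate policies reliably.

For general partially observable processes, \citet{kearns} bounded this number in terms of the VC-dimension $d$ of the policy class. Their bounds grow linearly in the horizon $H$ if a simulator is available, and exponentially otherwise. \citet{goel} showed that for stopping problems the growth is logarithmic, even without a simulator. They prove that the returns form a real-valued class of dimension $v=\mathrm{O}(d\log H)$, and then quote a uniform convergence theorem of \citet{vapnik}. That theorem has a term $v\log(n/v)$ for $n$ samples, so it yields their stated bound only up to a factor $\log(\Vm/\epsilon)$, where $\Vm$ bounds the returns and $\epsilon$ is the accuracy. The statement is nevertheless true, since one can substitute a sharp uniform convergence theorem \citep{talagrand94,lls}.

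Most of the work is then inside the quoted theorem. The proofs of it that we know combine a packing bound with chaining \citep{dudley,haussler}. The simplest are the textbook argument \citep[Section 8.3]{vershynin}, recently written out with explicit constants by \citet{zhang}, and the elementary treatment of finite set systems by \citet{csikos}. The recent sharp bound for real-valued classes of \citet{alon} also rests on covers and chaining.

In this paper we prove the theorem of Goel et al.\ as stated, directly from a count of the ways in which policies can act on a sample. We show that the Rademacher average of a sample is at most $\sqrt2$ times that of a random half, plus a small error. The factor $\sqrt2$ produces the desired growth $\sqrt n$, and the rescaled errors form a convergent series.

\section{Problem Formulation}
An unknown process $\mathrm P$ generates a \emph{full trajectory} $x=(o_1,\dots,o_H)$ of observations. Its $H$ nonempty prefixes are called \emph{histories}. A deterministic policy $\pi$ labels each history with \emph{halt} or \emph{continue}, and an episode ends at the first halt or at the horizon. The return is a known deterministic function of the observations seen and the actions taken. We write $\pi(x)\in[-\Vm,\Vm]$ for the return of $\pi$ on $x$, and $V_\pi=\E_{\mathrm P}[\pi(x)]$ for its value.

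We are given a class $\Pi$ of such policies, possibly infinite. Let $d$ be its VC-dimension as a class of binary labelings of histories, and assume $1\le d<\infty$.\footnote{If $d=0$ there is only one policy, and Hoeffding's inequality applies.} Logarithms are natural. As usual, suprema over $\Pi$ are taken to be measurable, which is automatic when $\Pi$ is countable.

\section{Sample Efficient Policy Search}
The algorithm GFSE of \citet{goel} lets $n$ independent episodes run to the horizon, obtaining $x_1,\dots,x_n\sim\mathrm P$. Any policy can be replayed on these trajectories, which gives the estimate
\[
\hat V_\pi=\frac1n\sum_{i=1}^n\pi(x_i).
\]
The algorithm then searches $\Pi$ for a policy with a large estimate. If all the estimates are within $\epsilon$ of the true values, a maximizer of $\hat V_\pi$ is within $2\epsilon$ of the best value in $\Pi$. Our task is to find how large $n$ must be for this to happen.

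\section{Theoretical Analysis}
We use two standard facts.
\begin{itemize}
\item \emph{Sauer's lemma} \citep{sauer}. A binary class of VC-dimension $d$ labels a set of at most $k$ points in at most $\sum_{\ell=0}^d\binom k\ell$ ways.
\item \emph{McDiarmid's inequality} \citep{mcdiarmid}. If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $1/n$, then $\Pr(Z>\E Z+u)\le e^{-2nu^2}$ for all $u>0$.
\end{itemize}

Rescale the returns to $f_\pi(x)=(\pi(x)+\Vm)/(2\Vm)\in[0,1]$, and fix full trajectories $x_1,\dots,x_n$. For $S\subseteq[n]=\{1,\dots,n\}$, define the set of return vectors and its Rademacher average by
\[
A_S=\bigl\{(f_\pi(x_i))_{i\in S}:\pi\in\Pi\bigr\},
\qquad
R(S)=\E_\sigma\max_{a\in A_S}\sum_{i\in S}\sigma_ia_i ,
\]
where the $\sigma_i$ are independent uniform signs. For the empty set, $|A_\emptyset|=1$ and $R(\emptyset)=0$.

We begin with the counting observation of Goel et al. It is the only place where the stopping structure is used.

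\begin{lemma}\label{lem:count}
For every $S\subseteq[n]$ and $t\ge1$, we have $\log|A_S|\le d\log(tH)+|S|/t$.
\end{lemma}

\begin{proof}
The trajectories indexed by $S$ contain at most $k=|S|H$ histories, and a policy's labels on these determine its return vector. By Sauer's lemma,
\[
|A_S|\le\sum_{\ell=0}^d\binom k\ell\le(tH)^d\Bigl(1+\frac1{tH}\Bigr)^k\le(tH)^de^{|S|/t}.\qedhere
\]
\end{proof}

A \emph{random half} of $S$ is a subset that keeps each element independently with probability $1/2$. To compare $S$ with a random half, we smooth the maximum and exchange the random variables one at a time. This is Lindeberg's method, in the form used for maxima by \citet{chatterjee}. Related comparisons with Gaussian variables appear in \citet{talagrand02}, \citet{carmona}, \citet{cck} and \citet{sharma}, and for sparse random weights in \citet{dembo}. The next lemma is an inequality of this known type. Symmetry lets us prove it without differentiating the smoothed maximum.

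\begin{lemma}\label{lem:half}
Let $S'$ be a random half of $S$. For every $\beta>0$,
\[
R(S)\le\sqrt2\,\E R(S')+\frac{\log|A_S|}{\beta}+\frac{|S|\beta^3}{12}.
\]
\end{lemma}

\begin{proof}
For $y\in\mathbb R^S$, let $\Phi(y)=\log\sum_{a\in A_S}e^{\beta\langle y,a\rangle}$. Take $S'$ independent of the signs, and set $\xi_i=\sqrt2\,\sigma_i$ if $i\in S'$ and $\xi_i=0$ otherwise. The sum defining $\Phi$ lies between its largest term and $|A_S|$ times that term, so
\[
\beta R(S)\le\E\Phi(\sigma),
\qquad
\E\Phi(\xi)\le\beta\sqrt2\,\E R(S')+\log|A_S|.
\]
Turn $\sigma$ into $\xi$ one coordinate at a time. It suffices to show that each exchange lowers $\E\Phi$ by at most $\beta^4/12$.

Condition on the coordinates other than $i$, which are independent of $(\sigma_i,\xi_i)$. As a function of $y_i=t$, the value of $\Phi$ is a constant plus $\varphi(t)=\log\E e^{tU}$. Here $U=\beta a_i$, and $a\in A_S$ is drawn with probability proportional to $\exp(\beta\sum_{\ell\ne i}y_\ell a_\ell)$. Let $W$ be the difference of two independent copies of $U$. Then $W$ is symmetric, $|W|\le\beta$, and $\varphi(t)+\varphi(-t)=\log\E\cosh(tW)$. Since $\varphi(0)=0$,
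\[
\E\varphi(\sigma_i)=\tfrac12\log\E\cosh W,
\qquad
\E\varphi(\xi_i)=\tfrac14\log\E\cosh(\sqrt2\,W).
\]
The second derivative of $\log\cosh s$ is $1-\tanh^2s\in[1-s^2,1]$, so $s^2/2-s^4/12\le\log\cosh s\le s^2/2$ for all real $s$. Hence
\[
(\E\cosh W)^2\le\E\cosh^2W\le\E e^{W^2}\le e^{\beta^4/3}\,\E\cosh(\sqrt2\,W).
\]
Taking logarithms and dividing by $4$ gives $\E\varphi(\sigma_i)\le\E\varphi(\xi_i)+\beta^4/12$.
\end{proof}

Repeated halving now gives Theorem 1 of \citet{goel}, with an explicit constant. Writing $\log(eH)$ in place of $\log H$ includes the case $H=1$, and costs at most a factor $3$ for $H\ge2$.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a class of deterministic stopping policies with VC-dimension $d$, horizon $H$ and returns in $[-\Vm,\Vm]$. Let $\epsilon>0$ and $0<\delta<1$. If the estimates $\hat V_\pi$ are computed from
\[
n\ge\Bigl(\frac{258\,\Vm}{\epsilon}\Bigr)^2\Bigl(d\log(eH)+\log\frac1\delta\Bigr)
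\]
independent full trajectories, then $\sup_{\pi\in\Pi}|V_\pi-\hat V_\pi|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $D=d\log(eH)\ge1$. We first show that, for any fixed trajectories,
\begin{equation}\label{eq:rad}
R([n])\le64\sqrt{nD}.
\end{equation}
As $R(S)\le|S|$, we may assume $n>D$. Choose the integer $J\ge1$ with $n\le2^JD<2n$. Let $S_J=[n]$, let $S_{j-1}$ be a random half of $S_j$ for $j=J,\dots,1$, and write $r_j=\E R(S_j)$. Then $\E|S_j|\le2^jD$, and in particular $r_0\le D$. For $j\ge1$, Lemma~\ref{lem:count} with $t=2^j$ gives
\[
\E\log|A_{S_j}|\le d\log(2^jH)+D\le(j+1)D.
\]
Apply Lemma~\ref{lem:half} to $S_j$ with $\beta=2^{-j/4}$, and average over $S_j$:
\[
r_j\le\sqrt2\,r_{j-1}+(j+2)\,2^{j/4}D.
\]
Divide by $2^{j/2}$ and sum over $j$. With $q=2^{-1/4}<0.841$, this gives
\[
\frac{r_J}{2^{J/2}}\le D+D\sum_{j\ge1}(j+2)q^j
=D\Bigl(1+\frac q{(1-q)^2}+\frac{2q}{1-q}\Bigr)\le45D.
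\]
Thus $R([n])=r_J\le45\sqrt{2nD}$, which proves \eqref{eq:rad}.

The rest is the usual symmetrization argument. Let the $x_i$ now be random, let the $x_i'$ be independent copies, and define
\[
Z_\pm=\sup_{\pi\in\Pi}\ \pm\frac1n\sum_{i=1}^n\bigl(f_\pi(x_i)-\E f_\pi\bigr).
\]
By Jensen's inequality, and because swapping $x_i$ with $x_i'$ preserves the joint law,
\[
n\,\E Z_\pm\le\E\sup_\pi\sum_i\bigl(f_\pi(x_i)-f_\pi(x_i')\bigr)
=\E\sup_\pi\sum_i\sigma_i\bigl(f_\pi(x_i)-f_\pi(x_i')\bigr)\le2\,\E R([n]).
\]
So $\E Z_\pm\le128\sqrt{D/n}$. Changing one trajectory changes $Z_\pm$ by at most $1/n$. Applying McDiarmid's inequality to both $Z_+$ and $Z_-$, we find that with probability at least $1-\delta$,
\begin{align*}
\sup_\pi|V_\pi-\hat V_\pi|=2\Vm\max(Z_+,Z_-)
&\le2\Vm\Biggl(128\sqrt{\frac Dn}+\sqrt{\frac{\log(2/\delta)}{2n}}\Biggr)\\
&\le258\,\Vm\sqrt{\frac{D+\log(1/\delta)}n}\le\epsilon,
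\end{align*}
where we used $\log2\le D$.
\end{proof}

\section{Discussion and Conclusion}
Any proof of Theorem~\ref{thm:main} has to establish, or quote, the sharp uniform convergence bound for VC classes of sets. Indeed, take $H=2$, let each policy halt at the first step when $o_1$ lies in a given set and always halt at the second, and pay $1$ for halting at the first step and $0$ otherwise. The values are then the probabilities of the sets. The relevant comparison is therefore with complete proofs of that bound.

The chaining proof shares with ours the use of Sauer's lemma, symmetrization, concentration and a sum over scales. Even if it is shortened by bypassing the real-valued dimension, it has three further steps. It bounds packing numbers, by separating the members of a packing with a random sample and solving the resulting inequality. It builds nets at all scales and writes each return vector as a sum of links between them. It then applies a maximal inequality to each family of links. Lemma~\ref{lem:half} replaces all three steps. We never define a distance between policies or approximate one policy by another.

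The proof also shows why the extra logarithm disappears. On about $2^jD$ trajectories, the logarithm of the number of return vectors is $\mathrm O(jD)$. A union bound carries the factor $j$ into the leading term, giving $\sqrt j\,2^{j/2}D$. Under halving, $j$ multiplies only an error of order $2^{j/4}D$, which is small beside the leading term $2^{j/2}D$. We have not optimized the constants.

Repeated halving is itself an old idea. \citet{mww} use it with low-discrepancy colorings to construct approximations of set systems. \citet{csikos} use repeated random subsampling to reach the bound with the extra logarithm, which they then remove by chaining. Our contribution is to combine halving with Lindeberg's method so that it gives the sharp rate directly. We know of no earlier proof that does this.

\end{document}
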